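# A Short Proof of Convergence and Optimality for Sequential Water Filling in Multi-RAT Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless client with several radio access technologies (RATs) can draw traffic from several base stations (BSs) at once. Aryafar and Keshavarz-Haddad proposed a water filling algorithm, WFRA, with which each BS divides its time among such clients. Their main result is that WFRA converges to an equilibrium and that every equilibrium is alpha-fair.**

**We give a short, self-contained proof of this result for every $0<\alpha<\infty$. As in the original analysis, rates are fixed and BSs update one at a time. The order is arbitrary, provided that every BS updates infinitely often. One elementary lemma shows that the BSs reassign only a finite total amount of time. Hence the time fractions themselves converge, even when the optimal ones are not unique. Optimality then takes a single standard inequality.**

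## I. Introduction

In a heterogeneous network (HetNet), the throughput of a client is the sum of what it receives over WiFi, LTE, and its other RATs. Fairness concerns these sums, although each BS controls only its own airtime. WFRA [1] resolves this with a local rule: a BS gives its time to the clients whose suitably normalized throughput is lowest. The main result of [1], stated there as Theorems 2 and 3, is that repeating this rule leads the network to an $\alpha$-fair allocation. Our goal is to prove it as simply as possible.

### A. Related Work

The analysis in [1] extends that of the proportional fair case [2]. It obtains optimality from a four-part lemma on equilibria, two inequalities derived from that lemma, and a symmetrization of their product. Its convergence argument leaves two steps open. Limit points are treated as equilibria without proof, and the time fractions are said to converge because their increments vanish. The second step needs an argument, since the optimal time fractions can form a continuum [1, Proposition 1].

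WFRA is a block coordinate ascent method. Classical results for such methods concern limit points under essentially cyclic orders [3]. Convergence of the whole sequence to one of many optima is usually derived from error bounds [4] or the Kurdyka–Łojasiewicz inequality [5], under a restriction on the order, such as a bounded gap between updates of each block. We use neither tool and need no such bound.

We borrow several ideas. The two-client view of an update appears in [2]. The fact that a transfer from richer to poorer reduces Gini's mean difference goes back to Dalton [6]. Dinitz *et al.* [7] use this quantity as a potential for load balancing (see also [8, Lemma 7]). The closest argument we know is that of Voráček and Werner [9], who use a sorted energy function to bound the total movement of coordinate descent on a maximum of affine functions. Güntürk and Thao [10] bound the total movement of projections applied in arbitrary order. Our optimality argument is the textbook first-order criterion [11, Sec. 4.2.3], and we claim no novelty for it. The new step is to center and weight the Gini potential at a limit point, so that it handles rates that differ across clients and BSs.

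### B. Research Contributions

For fixed rates, $0<\alpha<\infty$, and one update per slot, we show the following.

- **Convergence:** If every BS updates infinitely often, the time fractions converge to an equilibrium [Theorem 1]. The proof needs only compactness and the derivative of a sum of absolute values [Lemma 1].
- **Optimality:** Every equilibrium yields the unique $\alpha$-fair throughput vector [Theorem 2]. No auxiliary lemma on equilibria is needed.
- **Speed:** If changes smaller than $\epsilon$ are skipped, only $O(1/\epsilon)$ updates occur [Corollary 1]. The constant depends on the network and on $\alpha$, and is not explicit.

Section II sets up the model, Section III contains the proofs, and Section IV concludes.

## II. System Model

### A. Network Model and Problem Formulation

There are $N$ clients and $M$ BSs. Client $i$ has weight $\omega_i>0$ and PHY rate $R_{i,j}\ge0$ from BS $j$. Let $\mathbf n_j=\{i:R_{i,j}>0\}$. We discard BSs that reach no client and clients that no BS reaches.

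An allocation $\boldsymbol\lambda$ consists of time fractions $\lambda_{i,j}\ge0$ with $\sum_i\lambda_{i,j}\le1$ for each $j$. It gives client $i$ the throughput $r_i=\sum_j\lambda_{i,j}R_{i,j}$. The $\alpha$-fair problem is to maximize

$$f(\mathbf r)=\sum_i\omega_iU(r_i),\qquad U(x)=\frac{x^{1-\alpha}}{1-\alpha}.$$

We take $U=\log$ when $\alpha=1$, and $U(0)=-\infty$ when $\alpha\ge1$.

### B. The Water Filling Operation

For $i\in\mathbf n_j$, put $c_{i,j}=(\omega_iR_{i,j})^{1/\alpha}$ and call $r_i/c_{i,j}$ the *level* of client $i$ at BS $j$. The *water fill level* is $\theta_j=\min_{i\in\mathbf n_j}r_i/c_{i,j}$. We call BS $j$ *balanced* if it spends all of its time on clients at this level:

$$\sum_{i\in\mathbf n_j}\lambda_{i,j}=1,\qquad \lambda_{i,j}\Big(\frac{r_i}{c_{i,j}}-\theta_j\Big)=0\quad\forall i\in\mathbf n_j.\tag{1}$$

These are the conditions (A)–(C) that define WFRA in [1]. An *update* of BS $j$ changes its own time fractions so that (1) holds. Explicitly, let $r_i'$ be the throughput of client $i$ from the other BSs. Then BS $j$ sets $\lambda_{i,j}=\max\{0,\theta c_{i,j}-r_i'\}/R_{i,j}$ for $i\in\mathbf n_j$, with the unique $\theta$ that makes these sum to 1.

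When $r_i>0$, the marginal value of BS $j$'s time to client $i$ is

$$m_{i,j}=\frac{\partial f}{\partial\lambda_{i,j}}=\omega_iR_{i,j}\,r_i^{-\alpha}.$$

For $i\in\mathbf n_j$, this is the level raised to the power $-\alpha$. Thus **a balanced BS spends all of its time on the clients with the largest $m_{i,j}$.**

A balanced BS also keeps its clients' throughputs away from zero. It gives at least $1/N$ of its time to some client $k$, so $\theta_j\ge R_{k,j}/(Nc_{k,j})$. Hence every $i\in\mathbf n_j$ has

$$r_i\ \ge\ \rho:=\min_{j}\ \min_{a,k\in\mathbf n_j}\frac{c_{a,j}R_{k,j}}{Nc_{k,j}}\ >\ 0.\tag{2}$$

Only updates by BSs that reach client $i$ can change $r_i$, so (2) holds permanently after the first such update. Once every BS has updated, $\mathbf r$ therefore stays in the box $Q=[\rho,MR_{\max}]^N$, where $R_{\max}$ is the largest PHY rate.

## III. Convergence, Optimality, and Speed

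### A. Convergence to an Equilibrium

**Definition 1** ([1]) *An allocation is an equilibrium if no BS $j$ can raise $\theta_j$ by changing only its own time fractions.*

Equivalently, every BS is balanced. Indeed, an unbalanced BS has some time that is not spent on its lowest clients, and sharing a little of it among them raises $\theta_j$. A balanced BS would have to give more time to every client it serves, and it has none left.

**Theorem 1** *Let $0<\alpha<\infty$, and start from any allocation. Suppose that one BS updates in each slot $t$ and that every BS updates infinitely often. Then $\sum_t\|\boldsymbol\lambda^{t+1}-\boldsymbol\lambda^t\|_1<\infty$, and $\boldsymbol\lambda^t$ converges to an equilibrium. The throughputs and water fill levels converge with it.*

We will carry out each update gradually, two clients at a time.

**Definition 2** *A transfer is a motion of $\mathbf r$ within $Q$ in which a BS $j$ shifts time at unit speed from a client $k\in\mathbf n_j$ to a client $i\in\mathbf n_j$ who values it more. That is, $\dot r_i=R_{i,j}$, $\dot r_k=-R_{k,j}$, the other throughputs are fixed, and $m_{i,j}>m_{k,j}$ except possibly at the endpoints. A path is a finite concatenation of transfers, and its length is its total duration.*

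**Lemma 1** *There is a constant $L$, depending only on the network and on $\alpha$, such that every path has length at most $L$.*

*Proof:* During a transfer, $\dot f=m_{i,j}-m_{k,j}>0$. Also, $f$ is bounded on $Q$. Suppose that there are arbitrarily long paths. Cutting them into unit pieces, we find paths $\mathbf r^n(s)$, $0\le s\le1$, along which $f$ gains only $\eta_n\to0$. Passing to a subsequence, we may assume $\mathbf r^n(0)\to\bar{\mathbf r}\in Q$.

Let $\bar m_{i,j}$ denote the marginal values at $\bar{\mathbf r}$. Define

$$x_a=\frac{r_a}{\bar r_a},\qquad w_a=\omega_a\bar r_a^{\,1-\alpha},\qquad G(\mathbf r)=\sum_{a<b}w_aw_b\,|x_a-x_b|.$$

Then $G\ge0$ and $G(\bar{\mathbf r})=0$. During a transfer, $G$ is piecewise linear, and the weights give $w_i\dot x_i=\bar m_{i,j}$ and $w_k\dot x_k=-\bar m_{k,j}$. So, at all but finitely many instants,

$$\dot G=\bar m_{i,j}S_i-\bar m_{k,j}S_k,\qquad\text{where } S_a=\sum_b w_b\operatorname{sgn}(x_a-x_b)\tag{3}$$

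and $\operatorname{sgn}0=0$. In particular, $\dot G\le C$ for a constant $C>0$. There are two kinds of transfer.

**Case 1: $\bar m_{i,j}=\bar m_{k,j}$.** Since $m_{a,j}=\bar m_{a,j}x_a^{-\alpha}$, the condition $m_{i,j}>m_{k,j}$ says that $x_i<x_k$. Each term of $S_k$ is then at least the matching term of $S_i$, and the term $b=i$ is larger by $w_i$. By (3), $\dot G\le-\kappa$, where $\kappa>0$ is the minimum of $\bar m_{a,j}w_a$ over all $j$ and $a\in\mathbf n_j$.

**Case 2: $\bar m_{i,j}\ne\bar m_{k,j}$.** There are finitely many such triples $(i,k,j)$. By continuity, there are $\gamma>0$ and a ball $B$ around $\bar{\mathbf r}$ on which $|m_{i,j}-m_{k,j}|\ge\gamma$ for all of them. Hence $\dot f\ge\gamma$ inside $B$.

With $K=(C+\kappa)/\gamma$, both cases give

$$\dot G\le-\kappa+K\dot f\qquad\text{inside }B.\tag{4}$$

Paths have bounded speed, so there is a fixed $\delta\in(0,1]$ such that $\mathbf r^n(s)\in B$ for $0\le s\le\delta$ and all large $n$. Integrating (4) gives

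$$0\le G(\mathbf r^n(\delta))\le G(\mathbf r^n(0))-\kappa\delta+K\eta_n.$$

The right side tends to $-\kappa\delta<0$, a contradiction. ■

*Proof of Theorem 1:* Wait until every BS has updated once. Consider any later update, by BS $j$, from $\boldsymbol\lambda$ to $\boldsymbol\lambda^+$. The old and new fractions of BS $j$ both sum to 1 over $\mathbf n_j$.

While the current fractions differ from the new ones, pick a client $i$ below its new fraction and a client $k$ above its new fraction. Shift time from $k$ to $i$ until one of them reaches its target. This ends after fewer than $N$ shifts. Each throughput moves monotonically from its old value to its new one, so $\mathbf r$ stays in $Q$. Before the end of each shift,

$$m_{i,j}>m^+_{i,j}\ge m^+_{k,j}>m_{k,j}.$$

The outer inequalities hold because $r_i<r_i^+$ and $r_k>r_k^+$. The middle one holds because BS $j$ is balanced at $\boldsymbol\lambda^+$ and $\lambda^+_{i,j}>0$.

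Thus each shift is a transfer, and the update is a path of length $\frac12\|\boldsymbol\lambda^+-\boldsymbol\lambda\|_1$. Consecutive updates concatenate, so by Lemma 1 these lengths sum to at most $L$. Hence $\boldsymbol\lambda^t$ converges, and so do the continuous functions $r_i$ and $\theta_j$.

Each BS satisfies the closed condition (1) in infinitely many slots, and therefore also in the limit. The limit is thus an equilibrium. ■

### B. Optimality of the Equilibria

**Theorem 2** *Let $0<\alpha<\infty$. The throughput vector $\mathbf r$ of any equilibrium $\boldsymbol\lambda$ is the unique maximizer of $f$ among all achievable throughput vectors.*

*Proof:* Every BS is balanced, so $\mathbf r>0$ by (2). Let $\boldsymbol\mu$ be any allocation, with throughput vector $\mathbf q\ne\mathbf r$. Since $U$ is strictly concave,

$$f(\mathbf q)-f(\mathbf r)<\sum_i\omega_ir_i^{-\alpha}(q_i-r_i)=\sum_j\Big(\sum_i m_{i,j}\mu_{i,j}-\max_i m_{i,j}\Big)\le0.$$

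The equality holds because each BS spends all of its time on clients with the largest $m_{i,j}$. The last inequality holds because $\sum_i\mu_{i,j}\le1$. ■

This completes the proof of the main result of [1].

### C. Convergence Time

Under the discretization policy of [1], a BS skips its update unless a designated client's time fraction would grow by at least $\epsilon$.

**Corollary 1** *Let $0<\alpha<\infty$. Under this policy, with one update per slot, at most $M+ML/\epsilon$ updates occur, for any initial allocation and any order.*

*Proof:* Set aside the first update of each BS. The remaining updates fall into at most $M$ consecutive phases. In each phase, only BSs that have already updated are active, and their clients satisfy (2). The other clients take no part, so we may replace their throughputs by $\rho$. As in the proof of Theorem 1, each phase is then a path, and each of its updates contributes length at least $\epsilon$. By Lemma 1, a phase has at most $L/\epsilon$ updates. ■

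This gives the dependence on $\epsilon$ stated in [1, Theorem 4], but not the explicit constants given there. Those constants cannot hold in general. Take $M=2$, $\epsilon=1/4$, and all weights and nonzero rates equal to 1. Let BS 1 reach two clients, with fractions $1/4$ and $3/4$, and let BS 2 reach the other $N-2$. BS 1 must update once, whereas the stated bounds tend to 0 as $N\to\infty$.

### D. Assumptions on the Update Order

The rule of one update per slot is the one adopted in the convergence proof of [1]. It also covers simultaneous updates by BSs with no common client, since these can be performed one after another.

Unrestricted simultaneous updates can fail. Take two BSs and two clients with unit rates and weights, and give all time to client 1. If both BSs update in every slot, the whole allocation alternates between the two clients forever. Our theorems make no claim about such colliding updates, whether deterministic or random.

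The requirement that every BS keep updating cannot be dropped either, since an idle BS may hold a bad allocation forever.

## IV. Conclusion

We proved that WFRA, with fixed rates and one update at a time, converges to an $\alpha$-fair equilibrium for every $0<\alpha<\infty$, in any order that updates every BS infinitely often. Near a limit point, every transfer either raises the objective or lowers a Gini potential at a definite rate. This bounds the total movement of the time fractions, and concavity shows that their limit is optimal.
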